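# A short proof of the reduction theorem for non-finite valued convex composite functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be a lower semi-continuous convex function on $\mathbb R^m$, possibly taking the value $+\infty$, and let $F:\mathbb R^n\to\mathbb R^m$ be locally Lipschitzian. Burke and Poliquin (1992) showed that a local minimizer of $h\circ F$ satisfying the basic constraint qualification remains one when $h$ is replaced by its inf-convolution with a large multiple of a norm. We prove this by minimizing one auxiliary function and applying Fermat's rule. The proof uses no error bound, variational principle or conjugate duality. When $F$ is twice differentiable at the minimizer, their second-order necessary condition then follows from one convexity inequality and one separation.

*AMS Subject Classifications:* 90C30, 90C46, 49J52.

*Key words:* Convex composite functions, exact penalization, constraint qualification, second-order optimality conditions.

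## 1. Introduction

This note concerns the problem

$$\text{minimize}\quad f(x):=h(F(x))\quad\text{over } x\in\mathbb R^n, \tag{1.1}$$

where $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is convex and lower semi-continuous, and $F:\mathbb R^n\to\mathbb R^m$ is Lipschitzian near the point under study. Infinite values of $h$ encode constraints. To remove them, fix any norm $\|\cdot\|$ on $\mathbb R^m$ and, for $\alpha>0$, put

$$h_\alpha(y):=\inf\{h(z)+\alpha^{-1}\|y-z\|: z\in\mathbb R^m\},\qquad f_\alpha:=h_\alpha\circ F. \tag{1.2}$$

**Example.** To minimize $F_0(x)$ subject to $G(x)\in C$, with $C$ nonempty, closed and convex, take $F=(F_0,G)$, and let $h(y_0,y)$ equal $y_0$ if $y\in C$ and $+\infty$ otherwise. For the norm $|y_0|+|y|$ and $\alpha\le1$, one obtains the penalty function
$$f_\alpha(x)=F_0(x)+\alpha^{-1}\operatorname{dist}(G(x)\mid C).$$

The main result of Burke and Poliquin is their reduction theorem [9, Theorem 3.1]. It says that a local minimizer of $f$ satisfying the basic constraint qualification is a local minimizer of $f_\alpha$, with the same value, for all small $\alpha$. They combine it with the finite valued theory of Burke [6] to obtain second-order conditions for (1.1). Exact penalty results of this kind are now usually deduced from an error bound or from metric regularity; see [8, 12, 15].

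Section 2 records the elementary facts that we need, and Section 3 proves the reduction theorem under its original hypotheses. The proof combines two known devices. One is McShane's method [17] of penalizing, differentiating and passing to the limit, which Bertsekas and Ozdaglar [3] apply to exact penalties. The other is to center a perturbation at a point that violates the desired inequality, as in Ioffe's proof of regularity [14]. We apply the second device to the penalized objective itself. The auxiliary minimum is then below $f(\bar x)$, so it is attained at an infeasible point, where the Euclidean norm in the penalty term is smooth.

In Section 4 we derive the second-order conditions of [9, Theorem 4.2] without using [6]. The statement of the sufficient condition needs a small correction, which is explained there. Section 5 compares the proof with earlier arguments.

We write $|\cdot|$ for the Euclidean norm, $\operatorname{dist}(\cdot\mid C)$ for the Euclidean distance to $C$, and $\psi(\cdot\mid C)$ for the indicator function of $C$. The set where $h$ is finite is $\operatorname{dom}(h)$, and $\partial h$ is the subdifferential of convex analysis. For $C$ convex and $y\in C$,
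$$N(y\mid C):=\{v:\langle v,z-y\rangle\le0\ \ \forall z\in C\}.$$

## 2. First-order preliminaries

Clarke's generalized Jacobian $\partial F(x)$ is the convex hull of all limits of $F'(x_i)$, where $x_i\to x$ and $F$ is differentiable at $x_i$. On an open set where $F$ is Lipschitzian, $\partial F$ is bounded and has closed graph and nonempty compact convex values [10, Proposition 2.6.2].

**Definition 2.1** ([9, 20]). The *basic constraint qualification* holds at $\bar x\in\operatorname{dom}(f)$ if
$$v\in N(F(\bar x)\mid\operatorname{dom}(h)),\quad A\in\partial F(\bar x),\quad A^{\mathrm T}v=0\qquad\Longrightarrow\qquad v=0.$$

We use the fact that a proper convex function has an affine minorant [19, Corollary 12.1.2]. We also use two textbook forms of Fermat's rule. Neither involves a constraint qualification, and the proofs are included only for completeness.

**Lemma 2.1.** (1) *If $h+p$ has a local minimum at $z_0\in\operatorname{dom}(h)$ and $p$ is differentiable at $z_0$, then $-\nabla p(z_0)\in\partial h(z_0)$.*

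(2) *Let $F$ be Lipschitzian near $x_0$, and let $p$ and $r$ be real $C^1$ functions near $F(x_0)$ and $x_0$, respectively. If $\varphi:=p\circ F+r$ has a local minimum at $x_0$, then $A^{\mathrm T}\nabla p(F(x_0))+\nabla r(x_0)=0$ for some $A\in\partial F(x_0)$.*

**Proof.** (1) For $z\in\operatorname{dom}(h)$ and small $t>0$, convexity gives
$$0\le t(h(z)-h(z_0))+p(z_0+t(z-z_0))-p(z_0).$$
Divide by $t$ and let $t\downarrow0$.

(2) The vectors in question form a compact convex set. If it misses the origin, there are $d$ and $\varepsilon>0$ such that each of them has inner product less than $-\varepsilon$ with $d$. By the definition of $\partial F(x_0)$, we then have $\langle\nabla\varphi(x),d\rangle\le-\varepsilon$ at all $x$ near $x_0$ where $F$ is differentiable. The theorems of Rademacher and Fubini give $\varphi(x+td)\le\varphi(x)-\varepsilon t$ for each small $t>0$ and almost all $x$ near $x_0$. By continuity this holds at $x=x_0$, a contradiction. □

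## 3. The reduction theorem

**Theorem 3.1.** *Let $f$ be as in (1.1), with $F$ Lipschitzian near $\bar x\in\operatorname{dom}(f)$. Suppose that $\bar x$ is a local minimizer of $f$ and that the basic constraint qualification holds there. Then, for some positive integer $k$,*

$$h(z)+k|F(x)-z|\ge f(\bar x)\qquad\text{whenever } |x-\bar x|\le1/k,\ z\in\mathbb R^m. \tag{3.1}$$

*Consequently, for any choice of the norm in (1.2), there is an $\bar\alpha>0$ such that $\bar x$ is a local minimizer of $f_\alpha$ and $f_\alpha(\bar x)=f(\bar x)$ for every $\alpha\in(0,\bar\alpha)$.*

**Proof.** The second assertion follows from (3.1), because $f_\alpha\le f$ and $\alpha^{-1}\|\cdot\|\ge k|\cdot|$ for all small $\alpha$.

To prove (3.1), translate so that $\bar x=0$, $F(0)=0$ and $h(0)=0$. Let $B$ be a closed ball about $0$ on which $F$ is Lipschitzian and $f\ge0$. Suppose that (3.1) fails for every $k$, say at $x=a_k$. Then $a_k\to0$, and for large $k$ the lower semi-continuous function

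$$\Phi_k(x,z):=k^{-1}h(z)+|F(x)-z|+\tfrac12|x-a_k|^2$$

takes a negative value on $B\times\mathbb R^m$.

Since $h$ has an affine minorant and $F(B)$ is bounded, there is a $c>0$ with $h(z)\ge-c-c|F(x)-z|$ on $B\times\mathbb R^m$. On this set, for $k\ge2c$,

$$\Phi_k(x,z)\le0\quad\Longrightarrow\quad|F(x)-z|+|x-a_k|^2\le2c/k.$$

Hence $\Phi_k$ attains a negative minimum over $B\times\mathbb R^m$ at some $(x_k,z_k)$, and $(x_k,z_k)\to(0,0)$. In particular, $x_k$ is eventually interior to $B$.

We have $z_k\ne F(x_k)$, since otherwise $\Phi_k(x_k,z_k)\ge k^{-1}f(x_k)\ge0$. So $|\cdot|$ is smooth near $F(x_k)-z_k$, and its gradient at that point is a unit vector $v_k$. Fermat's rule (Lemma 2.1), applied in $x$ and in $z$ separately, gives an $A_k\in\partial F(x_k)$ with

$$A_k^{\mathrm T}v_k=a_k-x_k,\qquad\langle v_k,z-z_k\rangle\le\frac{h(z)-h(z_k)}{k}\quad\forall z\in\operatorname{dom}(h).$$

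Along a subsequence, $A_k\to A\in\partial F(0)$ and $v_k\to v$ with $|v|=1$. The numbers $h(z_k)$ are bounded below, so in the limit $A^{\mathrm T}v=0$ and $\langle v,z\rangle\le0$ for all $z\in\operatorname{dom}(h)$. This contradicts the constraint qualification. □

**Remarks.** (1) For $\alpha<\bar\alpha$ the function $h_\alpha$ is finite valued, because it is convex, nowhere $+\infty$, and finite at $F(\bar x)$.

(2) Strict local minimizers are also preserved, as noted in [9]. Suppose that $\alpha^{-1}\|\cdot\|\ge(k+1)|\cdot|$, $|x-\bar x|\le1/k$ and $f_\alpha(x)=f(\bar x)$. By (3.1), any minimizing sequence in the definition of $h_\alpha(F(x))$ converges to $F(x)$. Lower semi-continuity then gives $f(x)\le f(\bar x)$.

(3) Inequality (3.1) is a calmness condition. Its relation to exact penalization is the subject of Burke [7].

## 4. Second-order optimality conditions

In this section $\bar x\in\operatorname{dom}(f)$, $F$ is differentiable near $\bar x$, and $F''(\bar x)$ exists. Write $A:=F'(\bar x)$ and $q(d):=F''(\bar x)(d,d)$. Then $F$ is Lipschitzian near $\bar x$, $\partial F(\bar x)=\{A\}$, and

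$$F(\bar x+x)=F(\bar x)+Ax+\tfrac12q(x)+o(|x|^2). \tag{4.1}$$

For the Lagrangian $L$ of [9] one has $d^{\mathrm T}\nabla^2_{xx}L(\bar x,y)d=\langle y,q(d)\rangle$. The multiplier set and the critical cone are

$$M(\bar x):=\{y\in\partial h(F(\bar x)):A^{\mathrm T}y=0\},$$
$$K(\bar x):=\{d:h(F(\bar x)+tAd)\le h(F(\bar x))\text{ for all small }t>0\}.$$

We also set

$$\sigma(d):=\liminf_{t\downarrow0,\ u\to d}\frac{h(F(\bar x)+tAu)-h(F(\bar x))}{\frac12t^2}.$$

**Theorem 4.1.** *Let $\bar x\in\operatorname{dom}(f)$ be a local minimizer of $f$ at which $F''$ exists and the basic constraint qualification holds. Then $M(\bar x)$ is nonempty and compact, and*

$$\sigma(d)+\max\{\langle y,q(d)\rangle:y\in M(\bar x)\}\ge0\qquad\forall d\in\mathbb R^n. \tag{4.2}$$

*In particular, the maximum is nonnegative for every $d\in\overline{K(\bar x)}$.*

**Proof.** Again take $\bar x=0$, $F(0)=0$ and $h(0)=0$. With $k$ as in (3.1), let $g(y):=\inf_z\{h(z)+k|y-z|\}$. Then $g\le h$ and $g(0)=0$. As in Remark (1), $g$ is finite and convex.

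Fix $d$ and a real number $\lambda>\sigma(d)$. There are sequences $t\downarrow0$ and $u\to d$, whose index we suppress, with $h(tAu)\le\frac12\lambda t^2$. Given $w\in\mathbb R^n$, $s>0$ and $z\in\operatorname{dom}(h)$, put

$$\theta:=t^2/(2s),\qquad x':=(1-\theta)tu+\theta w,\qquad z':=(1-\theta)tAu+\theta z.$$

Since $x'/t\to d$, expansion (4.1) and the convexity of $h$ give

$$F(x')-z'=\theta\,(Aw+sq(d)-z)+o(\theta),\qquad h(z')\le(1-\theta)\theta\lambda s+\theta h(z).$$

Insert $(x',z')$ in (3.1), divide by $\theta$, pass to the limit, and take the infimum over $z$. The result is

$$g(Aw+sq(d))+\lambda s\ge0\qquad\forall w\in\mathbb R^n,\ s>0.$$

Thus the convex sets $\{(z,r):r>g(z)\}$ and $\{(Aw+sq(d),-\lambda s):w\in\mathbb R^n,\ s>0\}$ are disjoint, and some hyperplane separates them. It contains the origin, which lies in the closure of both sets. It is not vertical, since $g$ is finite. So there is a $y$ with

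$$\langle y,\cdot\rangle\le g\le h,\qquad\langle y,Aw+sq(d)\rangle+\lambda s\ge0\quad\forall w\in\mathbb R^n,\ s>0.$$

It follows that $y\in M(0)$ and $\langle y,q(d)\rangle+\lambda\ge0$.

The choice $d=0$, $\lambda=1$ shows that the closed set $M(0)$ is nonempty. If $y_i\in M(0)$ and $|y_i|\to\infty$, then $A^{\mathrm T}y_i=0$ and $\langle y_i,\cdot\rangle\le h$, so any cluster point of $y_i/|y_i|$ violates the constraint qualification. Hence $M(0)$ is compact. Now (4.2) is trivial if $\sigma(d)=+\infty$, and otherwise follows on letting $\lambda\downarrow\sigma(d)$.

Finally, let $d_i\to d$ with $d_i\in K(0)$. Choosing $t_i\in(0,1/i)$ with $h(t_iAd_i)\le0$ shows that $\sigma(d)\le0$. □

**Remark.** The last assertion is [9, Theorem 4.2(1)]. For directions with $h'(F(\bar x);Ad)\le0$, which are the ones treated in the proof of [9, Theorem 6.2], inequality (4.2) is the conclusion of that theorem. Indeed, $M(\bar x)\ne\emptyset$ forces this derivative to vanish, and then $\sigma(d)$ equals the quantity $h''_*(F(\bar x);Ad)$ used there.

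The sufficient condition does not depend on the reduction theorem, and we give essentially the argument of [9]. Let

$$D(\bar x):=\Big\{d:\liminf_{t\downarrow0,\ u\to d}\frac{f(\bar x+tu)-f(\bar x)}{t}\le0\Big\}. \tag{4.3}$$

**Theorem 4.2.** *Let $F''$ exist at $\bar x\in\operatorname{dom}(f)$. Suppose that for each $d\in D(\bar x)\setminus\{0\}$ there is a $y\in M(\bar x)$ with $\langle y,q(d)\rangle>0$. Then there is a $\gamma>0$ such that $f(x)\ge f(\bar x)+\gamma|x-\bar x|^2$ for all $x$ near $\bar x$.*

**Proof.** Otherwise there are $t_i\downarrow0$ and unit vectors $u_i\to d$ with $f(\bar x+t_iu_i)-f(\bar x)\le t_i^2/i$. Then $d\in D(\bar x)\setminus\{0\}$. For every $y\in M(\bar x)$, the subgradient inequality and (4.1) give

$$t_i^2/i\ge\langle y,F(\bar x+t_iu_i)-F(\bar x)\rangle=\tfrac12t_i^2\langle y,q(d)\rangle+o(t_i^2).$$

Hence $\langle y,q(d)\rangle\le0$, a contradiction. □

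**Remark.** Theorem 4.2 is what the proof of [9, Theorem 4.2(2)] establishes, but it differs from the printed statement in two respects. First, $d=0$ must be excluded, or the hypothesis can never hold. Second, $D(\bar x)$ must be defined by the lower derivative in (4.3), rather than by the derivative along rays. To see this, take
$$h(y_1,y_2)=y_1+\psi(y_2\mid\{0\}),\qquad F(x)=(-x_1^2,\ x_2-x_1^2).$$
Then $M(0)=\{(1,0)\}$, and the derivative of $f$ along every ray from the origin is $+\infty$. Yet $f(x_1,x_1^2)=-x_1^2$, so the origin is not a local minimizer.

## 5. A comparison with earlier proofs

*The original proof.* Burke and Poliquin also minimize an auxiliary function and normalize multipliers. They truncate $h$ and localize by the squared distance to a ball. Their minimizers may converge to a point other than $\bar x$, so the constraint qualification must first be extended to a neighborhood. They then remove the truncation, compute $\partial h_\alpha$ by conjugate duality, invoke a composite multiplier rule, and show that the minimizers are eventually feasible. Section 3 needs none of these steps.

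*Direct penalty arguments.* If the quadratic term is centered at $\bar x$, as in McShane's method, one obtains exactness only for the objective with that term added; see, for instance, Ivanov [16, Theorem 2.1]. The exact penalty theorems of Han and Mangasarian [13] and of Bertsekas and Ozdaglar [3] are stated for strict local minimizers of smooth programs. Centering at $a_k$ removes the need for strictness: the quadratic term forces $x_k\to\bar x$, yet it vanishes at the violating point.

*Error bounds.* The shortest alternative that we know at the full generality of Theorem 3.1 has four steps.

1. Rewrite (1.1) as the minimization of $r$ subject to $(F(x),r)\in\operatorname{epi}(h)$, and transfer the constraint qualification to this system.
2. Obtain a local error bound from the regularity theory of Robinson [18], Ioffe [14] and Borwein [5].
3. Apply Clarke's exact penalty principle [10, Proposition 2.4.3].
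4. Return to $h_\alpha$, treating separately the points $(z,h(z))$ that lie outside the neighborhood obtained.

The difficulty lies in the second step. Its standard proof for Lipschitzian data consists of a perturbed minimization, a first-order condition and a passage to the limit. (Abbasov [1] gives a recent elementary version for nonlinear programs.) Section 3 uses these three operations once, on the original problem, and the other steps disappear. In fact the error bound is a special case of (3.1). This is seen by the familiar choice of a negative distance as the objective (cf. [12, Proposition 2.6]).

**Corollary 5.1.** *Let $G$ be locally Lipschitzian, let $C$ be closed and convex, and let $\bar x\in S:=G^{-1}(C)$. If $\psi(\cdot\mid C)\circ G$ satisfies the basic constraint qualification at $\bar x$, then there is a $k$ such that $\operatorname{dist}(x\mid S)\le k\operatorname{dist}(G(x)\mid C)$ for all $x$ near $\bar x$.*

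**Proof.** In the example of Section 1 take $F_0:=-\operatorname{dist}(\cdot\mid S)$. Then $f=\psi(\cdot\mid S)$, which $\bar x$ minimizes. The normals to $\operatorname{dom}(h)=\mathbb R\times C$ at $F(\bar x)$ are the pairs $(0,v)$ with $v\in N(G(\bar x)\mid C)$. Deleting the first row of a matrix in $\partial F(\bar x)$ leaves a matrix in $\partial G(\bar x)$. So the constraint qualification holds for $h\circ F$. Apply (3.1) with $z=(F_0(x),y)$ and take the infimum over $y\in C$. □

## 6. Final comment

The contribution of this note lies in the proofs, and no novelty is claimed for the statements. In the proof of Theorem 4.1, the points $x'$ are a form of the parabolic variations of Ben-Tal and Zowe [2]. Convex combinations with a weight of order $t^2$ are familiar from the calculus of second-order tangent sets in Cominetti [11] and Bonnans and Shapiro [4]. Those works also contain finer second-order conditions, with a curvature term depending on the multiplier, which are not addressed here.
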